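\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Worst-Case False Discovery Rate of Wald-Based\\
Variable Selection for GARCH-X Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how far the false discovery rate (FDR) can exceed its
nominal level $\alpha$ when the $d$ covariates of a GARCH-X model are selected
by applying the Benjamini--Yekutieli procedure to Wald statistics of the
sign-constrained estimator. We consider the limiting FDR as the sample size
grows with $d$ and $\alpha$ fixed, and maximize it over models. Suppose that
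the innovations have constant conditional kurtosis and that only the
coefficients of irrelevant covariates are on the boundary. If these covariates
have $o(d/\log d)$ common factors and independent idiosyncratic terms, the
worst ratio of FDR to $\alpha$ is $\kappa^{d+o(d)}$, where
$\kappa=\max_s 2\Phi(s)e^{-s^2/2}=1.2204\ldots$, and we find the exact
exponential rate of the worst-case FDR at every level $\alpha=e^{-cd}$. Without
a factor structure, the base lies between $\kappa$ and
$\sqrt{8/5}=1.2649\ldots$, and we determine the worst-case FDR up to an
additive $o(1)$ as $d\to\infty$, uniformly in $\alpha$. If the conditional
kurtosis may vary, the worst-case FDR is one at every level whenever $d\ge3$.
\end{abstract}

\section{Introduction}

The ARCH model of \citet{Engle} and its generalization by \citet{Boll} explain
volatility through past returns. GARCH-X models add exogenous covariates, whose
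coefficients are constrained to be nonnegative so that the variance stays
positive. The coefficient of an irrelevant covariate therefore lies on the
boundary of the parameter space, and the quasi-maximum likelihood estimator
(QMLE) converges in law to the projection of a Gaussian vector on a cone
\citep{FT}.

Building on this limit, \citet{ZS} select covariates by applying the procedure
of \citet{BY} to one-sided Wald p-values. Dependence among the $d$ tests is
handled by dividing the level by $H_d=\sum_{l\le d}l^{-1}$. The resulting bound
on the false discovery rate (FDR) requires each null p-value to be valid, which
is asserted in their Lemma 1(a). Validity holds asymptotically when a single
coefficient is on the boundary. In a selection problem, however, every other
irrelevant covariate is a nuisance parameter on the boundary.

Such parameters are known to change null distributions \citep{SL,Andrews}.
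Valid tests have been constructed by, among others, \citet{Ketz18}, \citet{PR},
\citet{CNPR} and \citet{Fry}; see also \citet{LBS}. For one covariate under weak
identification, \citet{Ketz22} bounds the size of a GARCH-X test from below
numerically. On the geometric side, \citet{GNP} prove a central limit theorem
for the squared length of a Gaussian projection, and a recent preprint
\citep{Circ} shows that circular cones maximize the norm of its mean at a given
statistical dimension. Closest in spirit is the analysis of arbitrary model
selection by \citet{Berk}, who show that worst-case critical values have order
$\sqrt d$, with different constants in the upper and lower bounds. We know of no
earlier work that determines the worst-case null distribution of the
constrained Wald statistic, or the factor that should replace $H_d$.

In this paper we show that this factor is exponential in $d$. Throughout, the
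sample size tends to infinity first. Assume constant conditional kurtosis, with
only the irrelevant coefficients on the boundary. For covariates with
$o(d/\log d)$ common factors and independent idiosyncratic terms,
Theorem~\ref{th:ld} shows that the factor is $\kappa^{d+o(d)}$ with
$\kappa=1.2204\ldots$, and gives the exact exponent of the worst-case FDR at all
levels $e^{-cd}$. A model with one common factor attains these rates. For
unrestricted covariates we only locate the base between $\kappa$ and
$\sqrt{8/5}$, but Theorem~\ref{th:clt} determines the worst-case FDR itself up
to $o(1)$. Its proof shows that all nearly extremal cones have the same Gaussian
fluctuations as the orthant. Finally, Theorem~\ref{th:semi} shows that if the
conditional kurtosis may vary, as \citet{ZS} allow, then no factor is large
enough once $d\ge3$.

Section~2 introduces the procedure and the least favorable models. Section~3
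treats small nominal levels, and Section~4 the transition of the worst-case FDR
from one to zero. Section~5 gives the example with varying kurtosis, and
Section~6 concludes. The Appendix lists the assumptions and the published
results that we use.

\section{Test Based Selection with Several Irrelevant Covariates}

We work with the GARCH$(p,q)$-X model
\begin{equation}\label{eq:model}
\varepsilon_t=\sigma_tw_t,\qquad
\sigma_t^2=\omega+\sum_{i=1}^p\alpha_i\varepsilon_{t-i}^2
+\sum_{j=1}^q\beta_j\sigma_{t-j}^2+\gamma^TX_{t-1},
\end{equation}
where $X_t$ has $d$ positive components and $\gamma\in[0,\infty)^d$. Let
$\theta$ be the full parameter, $\hat\theta_n$ its Gaussian QMLE, and
$D_t=\sigma_t^{-2}\partial\sigma_t^2/\partial\theta$. Put
\[
{\bf J}=E(D_tD_t^T),\qquad
{\bf I}=E\big[\{E(w_t^4\mid\mathcal F_{t-1})-1\}D_tD_t^T\big],\qquad
\Sigma={\bf J}^{-1}{\bf I}{\bf J}^{-1}.
\]
We use Theorem 2 and Proposition 1 of \citet{FT}, in the form given for
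\eqref{eq:model} by \citet{ZS}. Under A1--A11 of the Appendix, ${\bf J}$ is
nonsingular, the sandwich estimator $\hat\Sigma_n$ is consistent, and
\begin{equation}\label{eq:FT}
\sqrt n(\hat\theta_n-\theta)\stackrel{d}{\to}
\arg\min_{x\in\mathcal C}(x-Z)^T{\bf J}(x-Z),\qquad Z\sim N(0,\Sigma),
\end{equation}
where $\mathcal C=\{x: x_i\ge0\text{ whenever }\theta_i=0\}$.

Write $\phi$, $\Phi$ for the standard normal density and distribution function,
and $\bar\Phi=1-\Phi$. Let $t_n(k)$ be $\hat\gamma_k$ divided by its sandwich
standard error, and $\pi_k=\bar\Phi(t_n(k))$. For $\alpha\in(0,1/2)$, the
procedure selects the covariates with the $\ell$ smallest p-values, where
$\ell=\max\{k:\pi_{(k)}\le k\alpha/(dH_d)\}$, and none if there is no such $k$.
Let $Q$ be the proportion of selected covariates that are irrelevant, with
$0/0=0$. For a class $\mathcal P$ of models, define
\[
\FDR(\mathcal P,\alpha)=\sup_{P\in\mathcal P}\ \limsup_{n\to\infty}E_P(Q).
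\]

Let $\M_d$ be the class of models satisfying A1--A11 and the following
condition.

\medskip\noindent
(K) All $\alpha_i$ and $\beta_j$ are positive, and
$E(w_t^4\mid\mathcal F_{t-1})$ is a constant larger than one.

\medskip\noindent
Let $m\le d$ be the number of irrelevant covariates. We may assume $m\ge1$,
since otherwise $Q=0$. Let $G$ be the inverse of their $m\times m$ block of
$\Sigma$. Under (K), $G$ is proportional to the Gram matrix in $L^2$ of their
components of $D_t$, after the other components have been projected out. For
$r\ge1$, let $\M_{d,r}\subset\M_d$ be defined by a second condition.

\medskip\noindent
(F) $G$ is a positive diagonal matrix plus a matrix of rank at most $r$.

\medskip\noindent
Condition (F) holds if the irrelevant covariates are
$X_{k,t}=c_k+\lambda_k^TF_t+U_{k,t}$, with $r$ square integrable factors and
nondegenerate centered processes $U_k$ that are independent of each other and of
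the factors, returns and relevant covariates. Indeed, the contribution of $U_k$
to $D_t$ is orthogonal to all other contributions, and that of $c_k$ is
projected out with the intercept. The factors may be correlated with volatility.

Let $a_k$ and $\nu_k$ be the columns of $G^{1/2}$ and $G^{-1/2}$, which are dual
bases of $\R^m$. Let $\Pi$ be the Euclidean projection on the cone generated by
the $a_k$. With $g\sim N(0,\Id_m)$, put
\[
T_k=\frac{\ip{\nu_k}{\Pi g}}{|\nu_k|},\qquad
z_-=\bar\Phi^{-1}\Big(\frac{\alpha}{H_d}\Big),\qquad
z_+=\bar\Phi^{-1}\Big(\frac{\alpha}{dH_d}\Big).
\]
Rescaling the generators does not change the cone or the $T_k$. The
Kuhn--Tucker conditions give
\begin{equation}\label{eq:KT}
\Pi x=\sum_kS_k(x)a_k,\qquad \Pi x-x=\sum_kM_k(x)\nu_k,\qquad
S_k,M_k\ge0,\quad S_kM_k=0.
\end{equation}
Thus $\R^m$ is divided, up to null sets, into the $2^m$ cells
$C_A=\{\sum_{k\in A}\zeta_ka_k-\sum_{k\notin A}\zeta_k\nu_k:\zeta\in\R_+^m\}$.
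On $C_A$, the map $\Pi$ is the orthogonal projector $P_A$ onto the span of
$\{a_k:k\in A\}$.

Lemma~\ref{le:red} reduces the problem to the $T_k$, and Lemma~\ref{le:ex}
supplies the models for the lower bounds.

\begin{lemma}\label{le:red}
For a model in $\M_d$, $\limsup_nE(Q)\le P(\max_kT_k\ge z_-)$. If $m=d$, then
also $\liminf_nE(Q)\ge P(\max_kT_k>z_+)$.
\end{lemma}

\begin{proof}
Under (K), $\Sigma$ is a multiple of ${\bf J}^{-1}$. Let $Z_0\sim N(0,G^{-1})$ be
the block of $Z$ for the irrelevant covariates. Minimizing \eqref{eq:FT} over the
free coordinates leaves $(x-Z_0)^TG(x-Z_0)$, to be minimized over $x\ge0$. With
$g=G^{1/2}Z_0$, the solution is $G^{-1/2}\Pi g$, so the null statistics converge
jointly to $(T_k)$. Now $Q>0$ requires a null statistic of at least $z_-$. If
$m=d$, any statistic above $z_+$ forces $Q=1$. Apply the portmanteau theorem.
\end{proof}

Consider the Gaussian GARCH(1,1) process with
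$(\omega,\alpha_1,\beta_1)=(0.1,0.2,0.4)$, the values simulated by \citet{ZS},
and take $\gamma=0$. For $L\ge0$, let
\begin{equation}\label{eq:ex}
X_{k,t}=3+F_t+U_{k,t}\quad(k<d),\qquad X_{d,t}=2+L-F_t+LU_{d,t},
\end{equation}
where all $F_t$, $U_{k,t}$ are independent symmetric signs, independent of the
returns. One covariate moves against the factor shared by the others. Designs
with one distinguished predictor also give the lower bound in \citet{Berk}.
Below, $g_0,\dots,g_d$ are independent standard normal variables and
$x^\pm=\max(\pm x,0)$.

\begin{lemma}\label{le:ex}
Model \eqref{eq:ex} belongs to $\M_d$, and to $\M_{d,1}$ if $L>0$.
\begin{enumerate}
\item[a)] If $L=0$, then $T_d$ is stochastically at least
$d^{-1/2}(\sum_{k<d}g_k^+-g_0)$.
\item[b)] Let $s,y>0$, $z>y/\sqrt d$ and $z'=(z^2-y^2/d)^{1/2}$. If $L=z'/y$, then
\[
P(T_d>z)\ge\bar\Phi\Big(z'-\frac{sy}{z'}\Big)\,
P\Big(\sum_{k<d}(g_k-s)^+-s-g_0>y\Big).
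\]
\end{enumerate}
\end{lemma}

\begin{proof}
A1--A11 are checked in the Appendix. We have
\[
\frac{\partial\sigma_t^2}{\partial\gamma}
=E(X_t)\frac{\partial\sigma_t^2}{\partial\omega}
+\sum_{i\ge0}\beta_1^i\{X_{t-1-i}-E(X_t)\}.
\]
The sum is centered and independent of the returns, so $G$ is proportional to
$\mathrm{Cov}(X_t)$. After rescaling,
$x^TGx=\sum_{k<d}x_k^2+L^2x_d^2+(\sum_{k<d}x_k-x_d)^2$. This gives (F) when
$L>0$. Minimizing subject to $x_d=1$ gives $1/(G^{-1})_{dd}=L^2+1/d$. Hence $T_d$
has the law of $x_d(L^2+1/d)^{1/2}$, where $x\ge0$ minimizes
\[
\sum_{k<d}(x_k-g_k)^2+(Lx_d-g_d)^2+\Big(\sum_{k<d}x_k-x_d-g_0\Big)^2 .
\]
With $v=g_0-\sum_{k<d}x_k+x_d$, the optimality conditions give $x_k=(g_k+v)^+$
for $k<d$, and
\begin{equation}\label{eq:opt}
v\ge Lg_d-L^2x_d,\qquad x_d=\sum_{k<d}(g_k+v)^++v-g_0 .
\end{equation}
If $L=0$, then $v\ge0$, which proves a). For b), suppose that $g_d\ge Ly-s/L$ and
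$\sum_{k<d}(g_k-s)^+-s-g_0>y$. If $x_d\le y$, the first relation in
\eqref{eq:opt} gives $v\ge-s$, and the second then gives $x_d>y$. So $x_d>y$,
which means $T_d>z$. The two events are independent.
\end{proof}

As an illustration, take $d=200$, $\alpha=0.05$ and $L=0$. Then $z_+<3.95$, and
the mean of $\sum_{k<d}g_k^+-g_0$ exceeds $z_+\sqrt d$ by more than $23.5$. Since
$E\exp\{-\lambda(g_1^+-Eg_1^+)\}\le e^{\lambda^2/4}$ for $\lambda\ge0$, the
limiting FDR is at least $1-\exp(-23.5^2/201)>0.93$.

\section{The False Discovery Rate at Small Nominal Levels}

The upper bounds come from writing the moment generating function of $T_k$ as
the Gaussian area of a folded copy of $\R^m$ in $\R^{2m}$. For $0<\eta\le1/2$,
let
\[
Rx=2\Pi x-x,\qquad \iota(x)=(\sqrt{1-\eta}\,x,\sqrt\eta\,Rx),\qquad
W_\eta=\sup_{y\in\R^{2m}}\int_{\R^m}
\frac{e^{-|\iota(x)-y|^2/2}}{(2\pi)^{m/2}}\,dx .
\]
On every cell, $R$ and $\iota$ are linear isometries, so $y=0$ shows that
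$W_\eta\ge1$. The quantity $W_\eta$ is the entropy of the surface $\iota(\R^m)$
in the sense of \citet{CM}. Define also
\begin{equation}\label{eq:kappa}
\kappa(\eta)=\max_{s\in\R}\,2\Phi(s)\exp\Big(-\frac{1-\eta}{2\eta}s^2\Big),
\qquad \kappa=\kappa(1/2)=1.2204\ldots
\end{equation}
Lemma~\ref{le:tail} bounds tails in terms of $W_\eta$. Lemma~\ref{le:one}
computes $W_\eta$ for one constraint, and Lemma~\ref{le:area} bounds it for many.

\begin{lemma}\label{le:tail}
For every $k$ and $z>0$,
\[
P(T_k\ge z)\le W_\eta\,e^{-2\eta(1-\eta)z^2}\qquad\text{and}\qquad
P(T_k\ge z)\le9(m+1)W_{1/2}\,\bar\Phi(z).
\]
\end{lemma}

\begin{proof}
Let $u=\nu_k/|\nu_k|$ and $y=\frac\lambda2(u/\sqrt{1-\eta},u/\sqrt\eta)$. Then
$\ip{\iota(x)}{y}=\lambda\ip{u}{\Pi x}$ and $|\iota(x)|=|x|$, so
\[
Ee^{\lambda T_k}\le W_\eta\exp\Big(\frac{\lambda^2}{8\eta(1-\eta)}\Big).
\]
Markov's inequality with $\lambda=4\eta(1-\eta)z$ gives the first bound.

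The second is trivial for $z<1$, so let $z\ge1$. For $0<s\le z$, the set
$\{T_k\ge s\}$ is the dilation by $s/z$ of $\{T_k\ge z\}$, on which $|g|\ge z$. A
change of variables gives
$P(T_k\ge s)\ge(s/z)^me^{(z^2-s^2)/2}P(T_k\ge z)$. Therefore
\[
W_{1/2}e^{z^2/2}\ge Ee^{zT_k}\ge\int_{z-1}^zze^{zs}P(T_k\ge s)\,ds
\ge ze^{z^2}P(T_k\ge z)\int_0^1(1-v)^me^{-v^2/2}dv .
\]
The last integral is at least $e^{-1/2}/(m+1)$. It remains to use
$\bar\Phi(z)\ge\phi(z)/(2z)$ and $2\sqrt{2\pi e}<9$.
\end{proof}

Let $e_\pm=(\pm\sqrt{1-\eta},\sqrt\eta)$, with unit normals $e_\pm^\perp$. For
$y\in\R^2$, put
\begin{equation}\label{eq:psi}
\psi_\pm(y)=\int_0^\infty\frac{e^{-|\zeta e_\pm-y|^2/2}}{\sqrt{2\pi}}\,d\zeta
=\Phi(\ip{y}{e_\pm})\exp\big(-\ip{y}{e_\pm^\perp}^2/2\big).
\end{equation}

\begin{lemma}\label{le:one}
$\sup_y\{\psi_+(y)+\psi_-(y)\}=\kappa(\eta)$.
\end{lemma}

\begin{proof}
At $y=(0,s/\sqrt\eta)$ the sum is the function maximized in \eqref{eq:kappa},
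which exceeds one for small $s>0$. As $|y|\to\infty$, the larger of the distances
from $y$ to the two rays diverges, so the sum has upper limit at most one. The
supremum is thus attained at a critical point. We show that every critical point
is on the vertical axis.

Let $\Lambda(u)=\int_0^\infty e^{u\zeta}\phi(\zeta)d\zeta$. This function is
strictly log-convex, and $\Lambda'(u)=u\Lambda(u)+\phi(0)$. Write
$u_\pm=\ip{y}{e_\pm}$, $\Lambda_\pm=\Lambda(u_\pm)$ and
$\Lambda'_\pm=\Lambda'(u_\pm)$. Since $\psi_\pm=e^{-|y|^2/2}\Lambda_\pm$, a
critical point satisfies
$(\Lambda_++\Lambda_-)y=\Lambda_+'e_++\Lambda_-'e_-$. Taking the inner product
with $e_+$ gives $u_+\Lambda_-=\phi(0)+(2\eta-1)\Lambda_-'$. After multiplication
by $\Lambda_+$, this becomes
\[
\Lambda_+'\Lambda_--(2\eta-1)\Lambda_-'\Lambda_+=\phi(0)(\Lambda_++\Lambda_-).
\]
The same identity holds with the signs exchanged. Subtracting the two gives
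$\Lambda_+'/\Lambda_+=\Lambda_-'/\Lambda_-$, and so $u_+=u_-$.
\end{proof}

\begin{lemma}\label{le:area}
\begin{enumerate}
\item[a)] For every $G$, $W_{1/2}\le(8/5)^{m/2}$.
\item[b)] Under (F), $W_\eta\le(Cm)^{7r}\kappa(\eta)^m$, where $C$ is an absolute
constant.
\end{enumerate}
\end{lemma}

\begin{proof}
a) As in \citet{Berk}, we use the fact that there are only $2^m$ submodels. For
$y=(y_1,y_2)/\sqrt2$, the exponential in the definition of $W_{1/2}$ is
$e^{-|x-y_1|^2/4}e^{-|Rx-y_2|^2/4}$. Apply H\"older's inequality with exponents
$5/4$ and $5$. Since $R$ is an isometry on each cell,
\[
W_{1/2}\le\big\{(8/5)^{m/2}\big\}^{4/5}\big\{2^m(2/5)^{m/2}\big\}^{1/5}
=(8/5)^{m/2}.
\]

b) Rescale the generators so that the range $V$ of $G-\Id$ has dimension at most
$r$. The ranges of $G^{\pm1/2}-\Id$ also lie in $V$. Put $\mathcal V=V\times V$
and $\rho=3\sqrt m$, and fix $y$. The region $|\iota(x)-y|>\rho$ contributes at
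most $e^{-\rho^2/4}2^{m/2}$ on each cell, hence at most one in total. Let $w_A$ be
the contribution of the rest of $C_A$.

We first compare $w_A$ with the corresponding quantity for the orthant. In the
coordinates $\zeta\in\R_+^m$ of $C_A$, the map $\iota$ is an injective linear map
$\Theta$. Let $\Theta_0$ be the corresponding map for $G=\Id$, which is an
isometry. Grouping the coordinates of $y'\in\R^{2m}$ in pairs $y_k'\in\R^2$, we
have
\[
\Psi_A(y'):=\int_{\R_+^m}\frac{e^{-|\Theta_0\zeta-y'|^2/2}}{(2\pi)^{m/2}}\,d\zeta
=\prod_{k\in A}\psi_+(y_k')\prod_{k\notin A}\psi_-(y_k').
\]
The range of $\Theta-\Theta_0$ lies in $\mathcal V$, so its kernel $N$ has
codimension $j\le2r$. On each coset $\zeta_0+N$, the map $\Theta$ preserves
distances and $\Theta\zeta-y=\Theta_0\zeta-y'$ for a fixed $y'\in y+\mathcal V$.
Let $J(\zeta_0)$ be the integral of $(2\pi)^{-m/2}e^{-|\Theta_0\zeta-y'|^2/2}$
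over the slice
\[
\{\zeta\in\R_+^m\cap(\zeta_0+N):|\Theta_0\zeta-y'|\le\rho\}.
\]
Since $\iota$ is an isometry on $C_A$, $w_A$ is an integral for Lebesgue measure
on $\Theta\R^m$. Fubini's theorem in this space, along $\Theta N$, gives
$w_A\le v_j\rho^j\sup J(\zeta_0)$, where $v_j$ is the volume of the unit ball of
$\R^j$.

Let $\delta=1/(\rho\sqrt m)$. Translate a slice by the vectors $\delta\one+b$,
with $b\in N^\perp$ and $|b|\le\delta$. The translates are disjoint and remain in
$\R_+^m$. Each shift has length at most $2/\rho$, so it lowers the integrand by a
factor of at most $e^3$. Thus $\Psi_A(y')\ge e^{-3}v_j\delta^jJ(\zeta_0)$, and
\begin{equation}\label{eq:cell}
w_A\le e^3(9m^{3/2})^{2r}\sup_{y'\in y+\mathcal V}\Psi_A(y').
\end{equation}

We now sum these suprema. Cut $\R^2$ along the lines on which one of the four
factors in \eqref{eq:psi} equals $i/m$, for $0<i<m$. There are at most $6m$ such
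lines, and on each resulting face $\psi_\pm$ vary by at most $2/m$. Doing this for
every $y_k'$ gives at most $6m^2$ affine functions on $y+\mathcal V$. They have at
most $\sum_{i\le2r}2^i\binom{6m^2}{i}\le(13m^2)^{2r}$ sign patterns with entries
in $\{-,0,+\}$. Choose one point $y''$ for each pattern. By Lemma~\ref{le:one},
\[
\sum_A\sup_{y'\in y+\mathcal V}\Psi_A(y')
\le\sum_{y''}\prod_{k=1}^m\Big\{\psi_+(y_k'')+\psi_-(y_k'')+\frac4m\Big\}
\le(13m^2)^{2r}e^4\kappa(\eta)^m .
\]
Together with \eqref{eq:cell}, this proves b).
\end{proof}

\begin{theorem}\label{th:ld}
Let $1\le r=r_d=o(d/\log d)$.
\begin{enumerate}
\item[a)] For every $c>0$,
\[
\lim_{d\to\infty}-\frac1d\log\FDR(\M_{d,r},e^{-cd})=\mathcal E(c)
:=\sup_{0<\eta\le1/2}\{4\eta(1-\eta)c-\log\kappa(\eta)\}.
\]
\item[b)] As $d\to\infty$,
\[
\kappa^{d-o(d)}\le\liminf_{\alpha\to0}\frac{\FDR(\M_{d,1},\alpha)}{\alpha}
\le\sup_{0<\alpha<1/2}\frac{\FDR(\M_{d,r},\alpha)}{\alpha}\le\kappa^{d+o(d)} .
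\]
\item[c)] For all $d$ and $\alpha\in(0,1/2)$,
$\FDR(\M_d,\alpha)\le9d(d+1)(8/5)^{d/2}\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
All upper bounds on the FDR follow from Lemmas~\ref{le:red}, \ref{le:tail} and
\ref{le:area} and a union bound over $k$. Here we use $\bar\Phi(z_-)\le\alpha$,
and $z_\pm^2=2cd+O(\log d)$ when $\alpha=e^{-cd}$.

For the lower bounds, let $s_*=0.506\ldots$ solve $\phi(s)=s\Phi(s)$. For
$0<s\le s_*$, put
\[
h=\frac12\Big(s+\frac{\phi(s)}{\Phi(s)}\Big),\qquad
\eta=\frac{s}{2h}\in(0,1/2].
\]
Then $\phi(s)/\Phi(s)=s(1-\eta)/\eta$, so by log-concavity $s$ attains the maximum
in \eqref{eq:kappa}. The variable $\xi=(g_1-s)^+$ satisfies
$Ee^{2s\xi}=2\Phi(s)$ and $E(\xi e^{2s\xi})/Ee^{2s\xi}=h$. We take $y=dh$ in
Lemma~\ref{le:ex}b). By Cram\'er's theorem, the last probability there is at least
\begin{equation}\label{eq:cramer}
\bar\Phi(s+h)\,P\Big(\sum_{k<d}(g_k-s)^+\ge(d-1)h\Big)
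=\exp\big[d\{\log(2\Phi(s))-2sh\}+o(d)\big].
\end{equation}

For b), take $s=s_*$, so that $h=s_*$, and $z=z_+$. As $\alpha\to0$ with $d$
fixed,
\[
\frac{\bar\Phi(z'-sy/z')}{\bar\Phi(z)}\to\exp\Big(\frac{y^2}{2d}+sy\Big)
=e^{3ds_*^2/2}.
\]
The product of this limit and \eqref{eq:cramer} is $\kappa^{d+o(d)}$. Since
$\bar\Phi(z_+)=\alpha/(dH_d)$, Lemma~\ref{le:red} gives b).

For a), first let $c>1/(4\pi)$. As $s$ runs from $0$ to $s_*$, the ratio
$h^2/(1-2\eta)$ moves continuously from $1/(2\pi)$ to infinity. Choose $s$ with
$h^2=2c(1-2\eta)$, and take $z=z_+$. Then $z'^2/d\to4\eta c$ and
$sh=4\eta(1-2\eta)c$, so that
\[
d^{-1/2}(z'-sy/z')\to(16\eta^3c)^{1/2}.
\]
By Lemmas~\ref{le:red} and \ref{le:ex} and \eqref{eq:cramer}, the upper limit of
$-d^{-1}\log\FDR$ is at most
\[
8\eta^3c+2sh-\log(2\Phi(s))=8\eta(1-\eta)^2c-\log(2\Phi(s))
=4\eta(1-\eta)c-\log\kappa(\eta),
\]
which is at most $\mathcal E(c)$. This expression tends to zero as $s\to0$, that
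is, along values of $c$ tending to $1/(4\pi)$. Since $P(T_d>z)$ decreases in $z$,
the upper limit is zero for every $c\le1/(4\pi)$. Finally $\mathcal E(c)\ge0$,
because $\kappa(\eta)\to1$ as $\eta\to0$.
\end{proof}

Part b) identifies the correction needed for FDR control at all levels over
$\M_{d,r}$: the divisor $H_d$ must be replaced by $\kappa^{d+o(d)}$. Part a)
describes how this loss builds up. The exponent $\mathcal E(c)$ vanishes for
$c\le1/(4\pi)$, and $c-\mathcal E(c)$ increases to $\log\kappa=0.1992\ldots$ as
$c\to\infty$. The same constant arises in the expected number of metastable states
of the Sherrington--Kirkpatrick model \citep{TE}.

\section{The Worst Case over Unrestricted Covariates}

We now drop (F). Put $\mu_0=(2\pi)^{-1/2}$ and $\tau^2=1/2-1/(2\pi)$, the mean and
variance of $g_1^+$. Lemma~\ref{le:pair} shows that a nearly extremal constraint
acts like an isolated half-space. Lemma~\ref{le:rigid} assembles these half-spaces
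into an approximate orthant, which gives the limit law needed in
Theorem~\ref{th:clt}. The norm $\|\cdot\|_2$ is that of $L^2$ for the law of $g$.

\begin{lemma}\label{le:pair}
Let $S,M:\R^m\to[0,\infty)$ be continuous, with $S(x)M(x')\le|x-x'|^2/4$ for all
$x,x'$ and $ES(g)=EM(g)=\mu\in(0,\infty)$.
\begin{enumerate}
\item[a)] $\mu\le\mu_0$ and $\|S\|_2\|M\|_2\le1$.
\item[b)] Along any sequence of such pairs with $\mu\to\mu_0$, in any dimensions
$m\ge2$, there are unit vectors $v$ with
$\|S-\ip{v}{g}^+\|_2+\|M-\ip{v}{g}^-\|_2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) For $x\in\R$, let $f(x)$ and $\tilde f(x)$ be the $\Phi(x)$-quantiles of $S(g)$
and $M(g)$. The sets $\{S\ge f(x)\}$ and $\{M\ge\tilde f(x')\}$ have probabilities
at least $\Phi(-x)$ and $\Phi(-x')$. Their distance is at least
$2\{f(x)\tilde f(x')\}^{1/2}$. Gaussian isoperimetry, (R1) of the Appendix, gives
\begin{equation}\label{eq:quant}
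f(x)\tilde f(x')\le\{(x+x')^+\}^2/4 .
\end{equation}
As $\phi$ is log-concave, the Pr\'ekopa--Leindler inequality (R2) applies to
$f\phi$, $\tilde f\phi$ and $x^+\phi(x)$, and yields $\mu\le\mu_0$. Squaring
\eqref{eq:quant} and integrating gives $\|S\|_2^2\|M\|_2^2\le3/8$.

b) It suffices to prove the claim along a subsequence of any given subsequence.
Integrating \eqref{eq:quant} in one variable shows that $f,\tilde f\le1+x^2$ once
$\mu\ge1/4$. By Helly's theorem and dominated convergence, we may assume that $f$
and $\tilde f$ converge pointwise to limits that satisfy \eqref{eq:quant} and have
Gaussian mean $\mu_0$. By the equality case of (R2), these limits are almost
everywhere
\[
(x-x_0)^+\frac{\phi(x-x_0)}{\phi(x)}\qquad\text{and}\qquad
(x+x_0)^+\frac{\phi(x+x_0)}{\phi(x)}
\]
for some $x_0$. Their product at the points $x+x_0$ and $x-x_0$ is
$(x^+)^2e^{x_0^2}$, so \eqref{eq:quant} forces $x_0=0$. Hence $S(g)$ and $M(g)$
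converge in law to $g_1^+$, with bounded fourth moments.

Fix $x>0$. The sets $\{S\ge x\}$ and $\{M\ge x\}$ are at distance at least $2x$,
and their probabilities tend to $\Phi(-x)$. Their deficits in (R1) at radius $2x$
therefore vanish. So, up to sets of probability $o(1)$, they are half-spaces
$\{\ip{v_x}{g}\ge x\}$ and $\{\ip{v_x'}{g}\le-x\}$, with unit normals. Since
$\{S\ge x\}$ and $\{M\ge x'\}$ are disjoint, $\ip{v_x}{v'_{x'}}\to1$ for all
$x,x'>0$. Thus $v=v_1$ can replace all these normals. Integrating the
probabilities of the symmetric differences over $x>0$ gives convergence in $L^1$,
and the fourth moment bound gives convergence in $L^2$.
\end{proof}

\begin{lemma}\label{le:rigid}
Let $b=E\Pi g$ and $Y=\ip{b}{\Pi g}/|b|$. Then $Y\ge0$ and
$0<|b|\le\mu_0\sqrt m$. Along any sequence of matrices $G$ with $m\to\infty$ and
$|b|/\sqrt m\to\mu_0$,
\[
Y-|b|\stackrel{d}{\to}N(0,\tau^2).
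\]
\end{lemma}

\begin{proof}
For $u=\Pi x-\Pi x'$, \eqref{eq:KT} gives
\[
\sum_k\{S_k(x)M_k(x')+S_k(x')M_k(x)\}=\ip{u}{x-x'-u}\le|x-x'|^2/4 .
\]
The means of $S_k$ and $M_k$ are positive. Rescale $a_k$ and $\nu_k$ by reciprocal
factors so that $ES_k=EM_k=\mu_k$. Then Lemma~\ref{le:pair} applies to each pair.
Moreover $b=\sum\mu_ka_k=\sum\mu_k\nu_k$, so $|b|^2=\sum\mu_k^2\le m\mu_0^2$ and
$\ip{b}{\Pi g}=\sum\mu_kS_k\ge0$.

Now let $|b|/\sqrt m\to\mu_0$. Then $\mu_k\to\mu_0$ uniformly outside a set of
$o(m)$ indices. Call the remaining indices good. For these, Lemma~\ref{le:pair}b)
gives unit vectors $v_k$ with a uniformly vanishing error. For the others, choose
any unit vectors $v_k$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius
and trace norms.

\emph{Step 1: coordinates.} Let $A$ be the random set with $g\in C_A$, and
$\bar P=EP_A$. Gaussian integration by parts gives $E(S_kg)=\bar P\nu_k$ and
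$E(M_kg)=-(\Id-\bar P)a_k$. Recall that $|E\{f(g)g\}|\le\|f\|_2$. Hence
$2\bar P\nu_k$ and $2(\Id-\bar P)a_k$ are uniformly within $o(1)$ of $v_k$ for good
$k$, and the product of their lengths is at most $4$ for every $k$. Since
$\sum\nu_ka_k^T=\Id$,
\[
\Big\|4\bar P(\Id-\bar P)-\sum_kv_kv_k^T\Big\|_*=o(m).
\]
But $4\bar P(\Id-\bar P)=\Id-(\Id-2\bar P)^2$. Taking traces gives
$\|\Id-2\bar P\|_F^2=o(m)$, and then $\|\sum v_kv_k^T-\Id\|_*=o(m)$. Let $O$ be the
orthogonal polar factor of the matrix $V$ with columns $v_k$. As
$(s-1)^2\le|s^2-1|$ for each singular value $s$, we get $\|V-O\|_F^2=o(m)$.
Multiplying $O$ by a reflection changes it by at most $2$ in Frobenius norm, so we
may also arrange that $O\one$ is a positive multiple of $b$. Take the columns
$e_k$ of $O$ as the coordinate basis. Then
\begin{equation}\label{eq:coord}
\sum_k|v_k-e_k|^2=o(m),\qquad b=|b|\one/\sqrt m .
\end{equation}

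\emph{Step 2: projectors.} Let $Q_B$ be the coordinate projector for a set $B$. We
claim that
\begin{equation}\label{eq:proj}
\max_B\|P_B-Q_B\|_F^2=o(m).
\end{equation}
Put $H=2(\Id-\bar P)$ and $\mathbf Ax=\sum x_ka_k$. Choose $\delta\to0$ so that
$\|H-\Id\|_F^2$ and $\sum_{k\text{ good}}|Ha_k-e_k|^2$ are at most $\delta^3m$. A
matrix of squared Frobenius norm at most $\delta^3m$ has at most $\delta m$ singular
values above $\delta$. So there is a subspace $U$ of codimension $o(m)$, supported
on the good coordinates, on which
\[
|H\mathbf Ax-x|\le\delta|x|,\qquad |(H-\Id)\mathbf Ax|\le\delta|\mathbf Ax| .
\]
For large $m$ this gives $|\mathbf Ax-x|\le3\delta|x|$ on $U$. If $x\in U$ is
supported on $B$, then $\mathbf Ax$ is in the range of $P_B$, so
$|P_Bx|^2\ge(1-9\delta^2)|x|^2$. Hence
$\mathrm{tr}(P_BQ_B)\ge(1-9\delta^2)(|B|-\mathrm{codim}\,U)$. Since
$\|P_B-Q_B\|_F^2=2|B|-2\,\mathrm{tr}(P_BQ_B)$, \eqref{eq:proj} follows.

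Let $A_0=\{k:g_k>0\}$. We have $S_k=0$ for $k\notin A$ and $M_k=0$ for $k\in A$. So,
uniformly over good $k$, the events $\{k\in A\}$ and $\{\ip{v_k}{g}>0\}$ differ
with probability $o(1)$. The signs of $\ip{v_k}{g}$ and $g_k$ differ with
probability at most $|v_k-e_k|$. Therefore $E|A\triangle A_0|=o(m)$.

The Lipschitz map $\Xi(g)=\Pi g-g^+$ has derivative $\Delta=P_A-Q_{A_0}$. We have
shown that $E\|\Delta\|_F^2=o(m)$, and $|E\Xi|=o(\sqrt m)$ by \eqref{eq:coord}. The
Poincar\'e inequality (R3) gives $E|\Xi|^2=o(m)$.

\emph{Step 3: the direction $\one$.} A small Frobenius norm does not control
$\Delta$ in a prescribed direction, so a further argument is needed. From
$\Pi g=P_Ag$ we get $\Delta g^+=(\Id-P_A)\Xi$ and $\Delta g^-=-P_A\Xi$. Thus
\begin{equation}\label{eq:abs}
|\Delta(g^++g^-)|=|\Xi|=o_P(\sqrt m).
\end{equation}
Write $g^++g^-=2\mu_0\one+\xi$. The vector $\xi$ is independent of $A_0$, and has
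independent centered coordinates of variance less than one. Choose $\delta'\to0$
with $P(|A\triangle A_0|>\delta'm)\to0$.

Given $A_0$, there are $e^{o(m)}$ sets $B$ with $|B\triangle A_0|\le\delta'm$. For
each of them, $|(P_B-Q_{A_0})\xi|$ is distributed as a $1$-Lipschitz function of a
standard Gaussian vector. Its mean is at most $\|P_B-Q_{A_0}\|_F$, which is
uniformly $o(\sqrt m)$ by \eqref{eq:proj}. By (R3) it exceeds $\epsilon\sqrt m$ with
probability at most $e^{-\epsilon^2m/8}$, for fixed $\epsilon>0$ and large $m$. A
union bound gives $|\Delta\xi|=o_P(\sqrt m)$.

With \eqref{eq:abs} and $\|\Delta\|\le1$, we obtain $E|\Delta\one|^2=o(m)$. The
Poincar\'e inequality now gives $\mathrm{Var}\ip{\one}{\Xi}=o(m)$, that is,
\[
Y-|b|=m^{-1/2}\sum_k(g_k^+-\mu_0)+o_P(1).
\]
The central limit theorem completes the proof.
\end{proof}

\begin{theorem}\label{th:clt}
As $d\to\infty$, uniformly in $\alpha\in(0,1/2)$,
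\[
\FDR(\M_d,\alpha)=\Phi\left(
\frac{\sqrt{d/(2\pi)}-\sqrt{2\log(1/\alpha)}}{\sqrt{1/2-1/(2\pi)}}\right)+o(1).
\]
\end{theorem}

\begin{proof}
It suffices to consider sequences along which
$\sqrt{2\log(1/\alpha)}-\mu_0\sqrt d\to x\in[-\infty,\infty]$, and to show that the
FDR tends to $\bar\Phi(x/\tau)$. Since
$z_\pm^2=2\log(1/\alpha)+O(\log d+\log\log(3/\alpha))$, we also have
$z_\pm-\mu_0\sqrt d\to x$. The lower bound follows from Lemma~\ref{le:red},
Lemma~\ref{le:ex}a) and the central limit theorem.

For the upper bound we may assume $x>-\infty$. Take any sequence of models in
$\M_d$. Let $u_k$ be the normalized component of $\nu_k$ orthogonal to $b$, or zero
if there is none, and let $Y_k=\ip{u_k}{\Pi g}$. Each $Y_k$ is centered and
$1$-Lipschitz in $g$, so $\max_kY_k^2=O_P(\log d)$ by (R3). By the Cauchy--Schwarz
inequality, $T_k^2\le Y^2+Y_k^2$. As $Y\ge0$, the event $\max_kT_k\ge z_-$ implies
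\[
Y\ge z_--\max_kY_k^2/z_-=z_--o_P(1).
\]
We have $EY=|b|$ and $\mathrm{Var}(Y)\le1$. So along a subsequence with
$z_--|b|\to\infty$, this event has vanishing probability. Along a subsequence on
which $z_--|b|$ is bounded above, the inequalities
$|b|\le\mu_0\sqrt m\le\mu_0\sqrt d$ force $m/d\to1$ and $|b|/\sqrt m\to\mu_0$. Then
Lemma~\ref{le:rigid} applies. Since $z_--|b|\ge z_--\mu_0\sqrt d$, the upper limit
of the probability is at most $\bar\Phi(x/\tau)$. Lemma~\ref{le:red} completes the
proof.
\end{proof}

\section{Example: Innovations with Varying Conditional Kurtosis}

Assumptions A1--A11 allow the conditional kurtosis to depend on the covariates. The
projection in \eqref{eq:FT} is then taken in a metric that does not match the
covariance of $Z$, and three covariates are enough to defeat any correction.

\begin{theorem}\label{th:semi}
Let $\M_d^*$ be the class of models with $d$ covariates that satisfy A1--A11. For
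every $d\ge3$ and $\alpha\in(0,1/2)$, $\FDR(\M_d^*,\alpha)=1$. The supremum is
approached by ARCH(1)-X models with bounded returns and covariates.
\end{theorem}

\begin{proof}
Let $\xi_t=(U_{1,t},U_{2,t},F_t)$ be independent and uniform on $\{-1,0,1\}^3$, and
\[
X_t=(3+F_t+U_{1,t},\ 3+F_t+U_{2,t},\ 3-F_t)^T=3\one+B\xi_t .
\]
Put $u=(1,-1,0)^T$ and fix $\lambda>0$. Let $k_t=2+9\lambda$ if $\xi_{t-1}=\pm u$,
and $k_t=2$ otherwise. Given the covariates, let the $w_t$ be independent, equal to
$\pm\sqrt{k_t}$ with probability $1/(2k_t)$ each and to zero otherwise. Their
conditional variance is one and their conditional fourth moment is $k_t$. Take
$\omega=1$, $\gamma=0$ and $0<\alpha_1<1/(2+9\lambda)$, so that the returns are
bounded.

Replace $\omega$ by $\omega+3\one^T\gamma$, which changes neither $\mathcal C$ nor
the coordinates $\gamma$. The vector $\xi_{t-1}$ is symmetric and independent of
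$(\sigma_t,\varepsilon_{t-1})$, and $k_t$ is an even function of it. So ${\bf J}$
and ${\bf I}$ become block diagonal. Their $\gamma$-blocks are proportional to
$BB^T$ and $B(\Id+\lambda uu^T)B^T$. Up to a common scale factor, the limit
\eqref{eq:FT} for $\hat\gamma$ therefore minimizes
\[
(x_1-g_1)^2+(x_2-g_2)^2+(x_1+x_2-x_3-g_0)^2
\]
over $x\ge0$, where now $(g_1,g_2,g_0)\sim N(0,\Id+\lambda uu^T)$.

The unconstrained value of $x_3$ is $g_1+g_2-g_0$. Its variance, which is what the
sandwich estimates, equals $3$ for every $\lambda$. By \eqref{eq:opt} with $L=0$, the
limit of $t_n(3)$ is at least $(g_1^++g_2^+-g_0)/\sqrt3$. This tends to infinity in
probability as $\lambda\to\infty$, because $g_1+g_2$ stays bounded in probability
while $|g_1-g_2|$ diverges. Since $t_n(3)>z_+$ forces $Q=1$, the claim follows for
$d=3$. For $d>3$, add independent covariates uniform on $\{2,3,4\}$. They form
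separate blocks of ${\bf J}$ and ${\bf I}$, and leave the limit of $t_n(3)$
unchanged.
\end{proof}

\section{Conclusion}

Wald statistics computed from the sign-constrained QMLE do not give valid p-values in
general when several covariates are irrelevant. Under (K), restoring asymptotic FDR
control at all levels costs a factor exponential in $d$. The base is $1.2204\ldots$
under (F) with $o(d/\log d)$ factors, and at most $1.2650$ in general. We have not
determined whether the first value is also exact without (F). Without (K), no factor
suffices for $d\ge3$.

These are worst-case statements about the limit $n\to\infty$, and they give no
finite-sample rates. In a fixed model the null statistics remain bounded in
probability, so a level that tends to zero slowly enough still yields consistent
selection. For error control that is uniform over covariates, the results favor
changing the statistic, for example to one based on the asymptotically normal
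estimator of \citet{Ketz18}, over lowering the level.

\appendix
\section{Assumptions and Cited Results}

By A1--A11 we mean the conditions of \citet{FT}, as listed in the appendix of
\citet{ZS}. They require:
\begin{itemize}
\item a stationary ergodic process $(w_t,X_t)$, with innovations of conditional mean
zero and variance one (A1, A2);
\item a compact parameter space, of which only the nonnegativity constraints can bind
at $\theta$ (A3, A9);
\item conditional innovation laws with at least three support points, including both
signs (A4);
\item a negative top Lyapunov exponent, and $\sum\beta_j<1$ on the parameter space
(A5);
\item identified lag polynomials, and no constant nontrivial linear combination of
the covariates (A7, A8);
\item moment conditions on innovations, returns and covariates (A1, A6, A10, A11).
\end{itemize}
In both of our examples the covariates are bounded and i.i.d., with nonsingular
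covariance, and $\alpha_1>0$. In \eqref{eq:ex} the innovations are Gaussian and
independent of the covariates, so moments of order slightly above four suffice. As
$E(0.2w_t^2+0.4)^3=0.424<1$, the returns are stationary with six moments. In
Theorem~\ref{th:semi}, $\alpha_1w_t^2$ is bounded by a constant below one, all
variables are bounded, and the conditional innovation laws have three support points.

\begin{description}
\item[(R1)] Let $P(g\in B)=\Phi(s)$, and let $B_\rho$ be the open
$\rho$-neighborhood of $B$. The Gaussian isoperimetric inequality says that the
deficit $P(g\in B_\rho)-\Phi(s+\rho)$ is nonnegative. For $m\ge2$, by Theorem 1 of
\citet{BJ}, it is at least
\[
c_0\,\rho\,e^{s^2-(|s|+\rho+4)^2/2}\min_HP(g\in B\triangle H)^2,
\]
where $c_0>0$ is absolute and $H$ ranges over half-spaces of probability $\Phi(s)$.
\item[(R2)] If $F_1,F_2,F_3\ge0$ are integrable on $\R$ and
$F_1(x)F_2(x')\le F_3((x+x')/2)^2$, then $\int F_1\int F_2\le(\int F_3)^2$. If the
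three integrals are equal and positive, then for some $x_0$, $F_1(x)=F_3(x-x_0)$ and
$F_2(x)=F_3(x+x_0)$ almost everywhere \citep{Dubuc}.
\item[(R3)] For Lipschitz $f$, $\mathrm{Var}f(g)\le E|\nabla f(g)|^2$. If $f$ is
$1$-Lipschitz, then $P(f(g)-Ef(g)\ge x)\le e^{-x^2/2}$ for $x\ge0$ \citep{Ledoux}.
\end{description}

\end{document}
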